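# SECOND ORDER NECESSARY CONDITIONS UNDER FIRST ORDER STATE CONSTRAINTS AND ANALYTICITY OF THE SEMIGROUP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankowska, Marchini and Mazzola proved second order necessary conditions for state constrained evolution systems, in those critical directions that satisfy the linearized constraints on a whole neighborhood of the contact set. We ask whether this restriction can be lifted for all state constraints of first order. On a separable Hilbert space, for $C^2$ data with bounds uniform in time and a strictly feasible initial state, it can be lifted if and only if the semigroup is analytic. For every non-analytic semigroup on a separable Banach space we construct a time-dependent linear-quadratic problem, with a scalar control and one first order half-space constraint, having a strong local minimizer at which the second order condition fails for every multiplier. For groups with unbounded generator, one boundary arc and a $C^\infty$ critical direction suffice. The heat semigroup on $C_0(\mathbb R^d)$ shows that analyticity is not enough in general Banach spaces.

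**Keywords.** optimal control, first order state constraint, second order necessary conditions, envelope effect, analytic semigroup, maximal regularity

## 1. Introduction

Second order conditions are the usual means of discarding extremals that are not minimizers. Under pure state constraints they meet a difficulty discovered by Kawasaki [10], see also [13]. At a minimizer, the Hessian of the Lagrangian may be negative in a critical direction, and an extra *envelope term* is needed to restore the inequality. This term can be avoided by testing fewer directions. Frankowska, Marchini and Mazzola [7] take this route, following finite dimensional work such as [8], and obtain a theorem valid for every strongly continuous semigroup. Our purpose is to find out for which semigroups their restriction is needed.

Let $X,Z$ be real separable Banach spaces, $U\subset Z$ a nonempty bounded closed set, $I=[0,1]$, and $A$ the generator of a strongly continuous semigroup $S$ on $X$. The problem of [7] is to minimize $g_0(x(1))$ over the mild solutions of
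$$\dot x(t)=Ax(t)+f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad u:I\to U\text{ measurable},\tag{1.1}$$
subject to
$$g_i(x(1))\le0\quad(i=1,\dots,k),\qquad \varphi_j(x(t))\le0\quad(t\in I,\ j=1,\dots,q).\tag{1.2}$$
A critical variation $y$ of an optimal trajectory $\bar x$ satisfies $\langle\nabla\varphi_j(\bar x(t)),y(t)\rangle\le0$ at the times when the $j$-th constraint is active. Hypothesis (3.1) of [7], called (T) below, requires this inequality on a *neighborhood* of those times.

For constraints of order two or more, the envelope term appears already for ordinary differential equations [3]. The question therefore concerns constraints of *first order*, on whose time derivative the control acts directly. For these, under structural hypotheses on the contact set, conditions without envelope term are known for ordinary differential equations [3], integral equations with smooth kernels [2], and heat equations with integral constraints [1, 4]. This suggests that (T) is always redundant for first order constraints.

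We show that in Hilbert spaces this is true exactly for analytic semigroups (Theorem 3.1). The main part is a counterexample for *each* non-analytic semigroup (Theorem 3.2). It covers the wave, Schrödinger and transport groups, and also non-analytic semigroups that are compact or differentiable for $t>0$. In the example all multipliers are normal, the cost grows quadratically, and both the optimal trajectory and the offending variation are classical solutions. For groups the contact set is a single interval, so assuming finitely many junction points does not help. To our knowledge, no such example was known for first order constraints. A related phenomenon in systems theory is the irregular behavior of the zero dynamics when the observation functional lies outside $D(A^*)$, see [12].

In the other direction, (T) is redundant when $X$ is reflexive and $A$ has maximal regularity (Theorem 3.3). The contact sets are arbitrary, the optimal control is merely measurable, and end point constraints need no qualification. By comparison, [1] assumes finitely many arcs and affine constraints with gradients in $D(A^*)$, although it admits a cubic nonlinearity which our hypotheses exclude. For this direction we combine the variational scheme of [7] with the truncation argument of Mignot and Haraux [11, 9], treating finitely many additional constraints in the spirit of [15].

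Section 2 fixes the setting, and section 3 states and proves the main results. Section 4 discusses heat and wave equations, and section 5 a constraint at one point of the spatial domain. Two technical lemmas are proved in the appendix.

## 2. Preliminaries

### 2.1. Notation.

- $|E|$ is the Lebesgue measure of $E$ and $\|\cdot\|_p$ the $L^p$ norm on $I$. Neighborhoods of subsets of $I$ are relative to $I$.
- $M_S=\sup_{t\in I}\|S(t)\|$ and $(S*\beta)(t)=\int_0^tS(t-s)\beta(s)\,ds$.
- $A$ has *maximal regularity* if $S$ is analytic and $S*\beta\in H^1(I,X)\cap L^2(I,D(A))$ for all $\beta\in L^2(I,X)$. By de Simon's theorem [5], every generator of an analytic semigroup on a Hilbert space has this property.
- A pair $(\bar x,\bar u)$ satisfying (1.1)–(1.2) is *admissible*. It is a *strong local minimizer* if it is optimal among admissible pairs with $\|x-\bar x\|_\infty$ small.
- Given such a pair, $[t]$ stands for $(t,\bar x(t),\bar u(t))$, $f''$ is the second derivative in $(x,u)$, and derivatives of $g_i$ are taken at $\bar x(1)$. We set
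$$c_j(t)=\nabla\varphi_j(\bar x(t)),\qquad \mathcal M_j=\{t\in I:\varphi_j(\bar x(t))=0\}.$$
- $\mathcal T(t,s)$, $s\le t$, is the evolution operator of $\dot y=Ay+f_x[t]y$. We write $Y\beta(t)=\int_0^t\mathcal T(t,s)\beta(s)\,ds$ and $y_v=Y(f_u[\cdot]v)$.

### 2.2. Assumptions.

We denote by (H) the following conditions.

(i) $f$ is measurable in $t$ and $C^2$ in $(x,u)$. Together with its first and second derivatives in $(x,u)$, it is bounded on bounded subsets of $I\times X\times Z$. Moreover $\|f(t,x,u)\|\le C(1+\|x\|)$ for $u\in U$.

(ii) $g_i,\varphi_j$ are $C^2$, $\nabla\varphi_j\ne0$ on $\{\varphi_j=0\}$, and $\varphi_j(x_0)<0$.

They imply the standing assumptions of [7], where the bounds need only be integrable in time.

**Definition 2.1.** The state constraints are *of first order* along $(\bar x,\bar u)$ if there exist $r>0$, neighborhoods $O_j$ of $\mathcal M_j$, and a map $\Phi:I\times Z\times\mathbb R^q\to Z$ as follows. It is measurable in $t$ and $C^2$ in $(u,\alpha)$, with first and second derivatives bounded on bounded sets, and for a.e. $t$:

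- $\Phi(t,u,0)=u$ for all $u$;
- $\Phi(t,u,\alpha)\in U$ whenever $u\in U$, $\|u-\bar u(t)\|\le r$ and $|\alpha|\le r$;
- with $E(t)=\Phi_\alpha(t,\bar u(t),0)$,
$$\langle c_j(t),f_u[t]E(t)\alpha\rangle=\alpha_j\qquad\text{for all }\alpha\in\mathbb R^q,\text{ if }t\in O_j.\tag{2.1}$$

If $\bar u$ stays uniformly inside $U$ near the contact times, one can take $\Phi=u+E(t)\alpha$, and (2.1) is the customary uniform linear independence condition. General $\Phi$ allow the control to move along $\partial U$.

### 2.3. Critical directions and second order variations.

For $v\in L^2(I,Z)$, let $\mathcal W(v)$ be the set of measurable $w:I\to Z$ such that $f_u[\cdot]w\in L^1(I,X)$ and, for a.e. $t$,
$$\operatorname{dist}(\bar u(t)+hv(t)+h^2w(t),U)=o(h^2)\qquad\text{as }h\to0^+.$$

**Definition 2.2.** A direction $v\in L^2(I,Z)$ is *critical* if

(a) $\langle\nabla g_0,y_v(1)\rangle=0$, $\langle\nabla g_i,y_v(1)\rangle\le0$ for the active end point constraints, and $\langle c_j,y_v\rangle\le0$ on $\mathcal M_j$;

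(b) $\mathcal W(v)\neq\emptyset$, and there are $\kappa\in L^1(I)$ and $h_0>0$ with $\operatorname{dist}(\bar u(t)+hv(t),U)\le\kappa(t)h^2$ a.e., for $0<h\le h_0$.

A *multiplier* is a nonzero $\Lambda=(\lambda_0,\dots,\lambda_k,\psi_1,\dots,\psi_q)$ with the following properties. The numbers $\lambda_i\ge0$ vanish for inactive end point constraints, each $\psi_j$ is a finite positive measure on $\mathcal M_j$, and
$$p(t)=\mathcal T(1,t)^*\sum_i\lambda_i\nabla g_i+\sum_j\int_{[t,1]}\mathcal T(s,t)^*c_j(s)\,\psi_j(ds)$$
(a weak-star integral) satisfies the minimum principle $\langle p(t),f[t]\rangle=\min_{u\in U}\langle p(t),f(t,\bar x(t),u)\rangle$ a.e. By Fubini's theorem, the formula for $p$ gives
$$\sum_i\lambda_i\langle\nabla g_i,Y\beta(1)\rangle+\sum_j\int\langle c_j,Y\beta\rangle\,d\psi_j=\int_0^1\langle p,\beta\rangle\,dt,\qquad\beta\in L^1(I,X).\tag{2.2}$$
Set
$$\Omega(\Lambda,v,w)=\frac12\sum_i\lambda_ig_i''\,y_v(1)^2+\frac12\sum_j\int\varphi_j''(\bar x)\,y_v^2\,d\psi_j+\int_0^1\Big\langle p,\frac12f''[t](y_v,v)^2+f_u[t]w\Big\rangle dt.$$
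We consider two properties of a critical direction $v$.

**(T)** For each $j$, $\langle c_j,y_v\rangle\le0$ on a neighborhood of $\mathcal M_j$.

**(SO)** Some multiplier satisfies $\lambda_i\langle\nabla g_i,y_v(1)\rangle=0$ for all $i$ and $\Omega(\Lambda,v,w)\ge0$ for all $w\in\mathcal W(v)$.

Theorem 3.1 of [7] says that, at a strong local minimizer, (T) implies (SO) for bounded critical directions.

For a critical $v$, let $\mathcal G(v)\subset L^1(I,X)$ be the convex set of functions
$$\beta=\frac12f''[\cdot](y_v,v)^2+\sum_l\mu_lf_u[\cdot]w_l+\sum_l\gamma_l\big(f(\cdot,\bar x,u_l)-f[\cdot]\big),\tag{2.3}$$
where the sums are finite, $\mu_l,\gamma_l\ge0$, $\sum\mu_l=1$, $w_l\in\mathcal W(v)$, and the $u_l$ are controls. The next lemma adapts [7, Lemma 2.9] to square integrable directions.

**Lemma 2.3.** *Assume (H). For every critical $v$ and $\beta\in\mathcal G(v)$ there are solutions $x_h$ of (1.1) with $x_h=\bar x+hy_v+h^2Y\beta+o(h^2)$ in $C(I,X)$, as $h\to0^+$.*

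**Lemma 2.4.** *Let $J\subset I$ be compact, $\delta\in(0,1)$, and $F_0,F_1\in C(J,X^*)$.*

*(i) If $\|F_1\|>\delta^{-2}$ outside a set of measure at most $\delta$, then for some $\tau\in[0,1]$ we have $\|F_0+\tau F_1\|>\delta^{-1}$ outside a set of measure at most $3\delta$.*

*(ii) If $\|F_0\|>\delta^{-1}$ on $J$, there is a continuous map $e$ from $J$ to a finite dimensional subspace of $D(A)$ with $\langle F_0,e\rangle=1$ and $\|e\|\le\delta$ on $J$.*

## 3. Main results

We say that (T) is *redundant for $A$* if (SO) holds for all critical directions, in every problem with generator $A$ satisfying (H), at every strong local minimizer along which the state constraints are of first order.

**Theorem 3.1.** *Let $X$ be a separable Hilbert space. Then (T) is redundant for $A$ if and only if $S$ is analytic.*

This follows from de Simon's theorem and the next two results.

**Theorem 3.2.** *Let $S$ be a non-analytic semigroup on a separable Banach space $X$, and let $0<\varepsilon\le1/2$. There is a problem on $X$ with generator $A$, satisfying (H), with $U=[-1,1]$, no end point constraints, and one state constraint given by a linear functional $\varphi$. The maps $g_0$ and $f(t,\cdot,\cdot)$ are polynomials of degree two, with coefficients continuous in $t$. The control $\bar u=0$ and its trajectory $\bar x$ have the following properties.*

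*(i) For all $0\le s\le t\le1$,*
$$|\langle\nabla\varphi,\mathcal T(t,s)f_u[s]\rangle-1|\le\varepsilon.\tag{3.1}$$
*The constraint is of first order, and every multiplier has $\lambda_0>0$.*

*(ii) $(\bar x,\bar u)$ is admissible, and $g_0(x(1))\ge g_0(\bar x(1))+\frac12\|u\|_2^2$ for all admissible $(x,u)$ with $\|x-\bar x\|_\infty$ small.*

*(iii) There is a continuous critical direction $\bar v$ such that*
$$\Omega(\Lambda,\bar v,w)=-\lambda_0<0\qquad\text{for every multiplier }\Lambda\text{ and every }w\in\mathcal W(\bar v).$$

*(iv) $\bar x$ and $y_{\bar v}$ are $C^1$, with values in a three-dimensional subspace of $D(A)$.*

*If moreover $S$ extends to a group, one can arrange that the contact set is $[1/2,1]$ and that $\bar x,\bar v,y_{\bar v}$ are $C^\infty$.*

**Theorem 3.3.** *Assume (H), and let $(\bar x,\bar u)$ be a strong local minimizer along which the state constraints are of first order. Suppose that for each $j$ one of the following holds:*

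*(a) $X$ is reflexive and $A$ has maximal regularity;*

*(b) $X$ is a Hilbert space, $A$ is skew-adjoint, and $\varphi_j(x)=\|x\|^2-R_j$;*

*(c) $\varphi_j$ is affine and $\nabla\varphi_j\in D(A^*)$.*

*Then (SO) holds for every critical direction.*

**Remark 3.4.** The problem in Theorem 3.2 depends on time, as [7] allows. We make no claim about the smaller class of autonomous problems. Outside Hilbert spaces, Theorems 3.2 and 3.3 leave a gap, and section 5 shows that analyticity is then not the right condition.

Theorem 3.2 is proved in three steps. First, non-analyticity yields arbitrarily small scalar functions whose adjoint states are large. Next, we use them to build a Volterra operator, with kernel close to $1$, whose range is almost annihilated by a sequence of signed measures. Finally, these measures show that moving along $\bar v$ is expensive, at a cost which $\Omega$ does not record.

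### 3.1. Amplifying functionals.

Intervals are always nondegenerate. For a compact interval $J\subset I$, let $\mathrm{Lip}_0(J)$ be the space of Lipschitz functions on $\mathbb R$ vanishing outside $J$. For $c\in X^*$ and $m\in\mathrm{Lip}_0(I)$, define $P_cm:I\to X^*$ by
$$\langle P_cm(s),x\rangle=-\int_s^1\dot m(t)\langle c,S(t-s)x\rangle\,dt.$$
This is bilinear in $(c,m)$, and $\|P_cm\|_\infty\le M_S\|c\|\|\dot m\|_1$. Since translations are continuous in $L^1$, $P_cm$ is norm continuous. For $b\in C(I,X)$ put
$$Vw(t)=\int_0^t\big(1+\langle c,S(t-s)b(s)\rangle\big)w(s)\,ds.$$
Fubini's theorem gives
$$-\int_0^1\dot m\,Vw\,dt=\int_0^1\big(m+\langle P_cm,b\rangle\big)w\,ds,\qquad w\in L^2(I).\tag{3.2}$$
Thus, where $P_cm$ is much larger than $m$, a small $b$ can cancel the right-hand side.

**Definition 3.5.** A functional $c\in X^*$ is *amplifying* if, for every compact interval $J\subset(0,1)$ and every $\delta>0$, some $m\in\mathrm{Lip}_0(J)$ satisfies
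$$\|m\|_2<\delta,\qquad|\{s\in J:\|P_cm(s)\|\le1\}|<\delta.\tag{3.3}$$

By rescaling $m$, the threshold $1$ can then be replaced by any number.

**Lemma 3.6.** *If $S$ is not analytic, there exists an amplifying functional.*

*Proof.* Let $\|S(t)\|\le M_0e^{\sigma_0t}$ with $\sigma_0\ge0$, and let $R(\lambda)$ be the resolvent of the complexification of $A$. Let $N(\lambda)$ be the supremum of $|\langle c,R(\lambda)x\rangle|$ over real unit vectors $c,x$. It is equivalent to $\|R(\lambda)\|$. For each $\sigma>\sigma_0$,
$$\limsup_{\omega\to+\infty}\ \omega N(\sigma-i\omega)=\infty.\tag{3.4}$$
Otherwise, by conjugation, $\|R(\lambda)\|\le C/|\operatorname{Im}\lambda|$ on the line $\operatorname{Re}\lambda=\sigma$. The resolvent identity and the bound $\|R(\lambda)\|\le M_0/(\operatorname{Re}\lambda-\sigma_0)$ extend this estimate, with a larger $C$, to $\operatorname{Re}\lambda\ge\sigma$. That implies analyticity by [14, Theorem 2.5.2], applied to $A-\sigma$.

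Let $J$ have length $\ell$, and measure time from its left end. Given $\eta\in(0,1)$, fix $\sigma>\sigma_0$ with $M_Se^{-\sigma\eta}\le\eta/4$. Let $\lambda=\sigma-i\omega$ with $\omega$ large, and let $\ell'$ be the largest multiple of $2\pi/\omega$ not exceeding $\ell$. Put $m(s)=\operatorname{Im}e^{-\lambda s}$ on $[0,\ell']$ and $m=0$ elsewhere. Choose real unit vectors $c_1,x$ with $|\langle c_1,R(\lambda)x\rangle|\ge N(\lambda)/2$. For $0\le s\le\ell'$,
$$\langle P_{c_1}m(s),x\rangle=\operatorname{Im}\Big[\lambda e^{-\lambda s}\Big(\langle c_1,R(\lambda)x\rangle-e^{-\lambda(\ell'-s)}\langle c_1,R(\lambda)S(\ell'-s)x\rangle\Big)\Big].$$
With $\theta=\arg(\lambda\langle c_1,R(\lambda)x\rangle)$, we obtain
$$\|P_{c_1}m(s)\|\ge|\lambda|N(\lambda)e^{-\sigma s}\Big(\tfrac12|\sin(\omega s+\theta)|-M_Se^{-\sigma(\ell'-s)}\Big).$$
If $s\le\ell'-\eta$ and $|\sin(\omega s+\theta)|\ge\eta$, this is at least $|\lambda|N(\lambda)e^{-\sigma}\eta/4$, which can be made arbitrarily large by (3.4). The other points of $J$ have measure at most $2\eta+2\pi/\omega$.

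After rescaling $c_1$ and $m$, we therefore have, for any $\delta'\in(0,1)$,
$$\|c_1\|<\delta',\qquad\|m\|_2<\delta',\qquad|\{s\in J:\|P_{c_1}m(s)\|\le\delta'^{-2}\}|\le\delta'.$$
Let $\mathcal O(J,\delta)$ be the set of $c$ for which (3.3) holds for some $m\in\mathrm{Lip}_0(J)$. It is open, because (3.3) persists when the threshold $1$ is slightly increased. For $3\delta'<\delta$ and any $c_0$, Lemma 2.4(i) gives $\tau\in[0,1]$ with $c_0+\tau c_1\in\mathcal O(J,\delta)$. Hence it is dense. By Baire's theorem, some $c$ belongs to all the sets $\mathcal O(J,1/n)$, where $J$ has rational end points. This $c$ is amplifying. □

### 3.2. Almost annihilating measures.

Fix an amplifying $c$ and write $P=P_c$.

**Lemma 3.7.** *Let $J\subset(0,1)$ be a compact interval and $\epsilon>0$. There exist $m\in\mathrm{Lip}_0(J)$, $b\in C(I,X)$ and $0\le z\in C^\infty(I)$, all vanishing outside $J$, such that $\dot m\le0$ a.e. near $\operatorname{supp}z$ and*
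$$-\int\dot m\,z\,dt=1,\qquad\|\dot z\|_\infty\le\epsilon,\qquad\|b\|_\infty\le\epsilon,\qquad\|m+\langle Pm,b\rangle\|_2\le\epsilon.$$

*Proof.* Again let $\ell=|J|$ and measure time from the left end of $J$. Fix a nonzero, smooth, $2\pi$-periodic $\Theta\ge0$ with $|\Theta'|\le1$ and support in $\{\cos<-1/2\}$. Put
$$\theta_0=-\frac1{2\pi}\int_0^{2\pi}\Theta(t)\cos t\,dt>0,\qquad H=\frac2{\epsilon\ell\theta_0}.$$
Choose $\delta\in(0,1)$ with $\delta+2H\sqrt\delta\le\epsilon$. Take $\mu\in\mathrm{Lip}_0(J)$ such that $\|\mu\|_2\le\delta$ and $\|P\mu\|>\delta^{-2}$ on $J$ outside a set of measure at most $\delta$.

For $\omega\in(2\pi/\ell)\mathbb N$, define on $J$, and extend by zero,
$$\nu(t)=H\sin\omega t,\qquad\tilde z(t)=\epsilon\,\omega^{-1}\Theta(\omega t).$$
Then $-\int\dot\nu\tilde z=2$. Take $\omega$ so large that $H\omega\ge2\|\dot\mu\|_\infty$ and $\int|\dot\mu|\tilde z\le1$. By Lemma 2.4(i), for some $\tau\in[0,1]$ the function $m=\nu+\tau\mu$ satisfies $\|Pm\|>1/\delta$ on $J$ outside a set of measure at most $3\delta$. We have $\dot m\le0$ where $\cos\omega t<-1/2$, and $-\int\dot m\tilde z\ge1$. Let $z$ be $\tilde z$ divided by this last number.

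Choose a continuous $\chi:I\to[0,1]$, supported in $\{s\in\operatorname{int}J:\|Pm(s)\|>1/\delta\}$, with $|J\setminus\{\chi=1\}|\le4\delta$. Let $e$ be given by Lemma 2.4(ii) for $Pm$ on $\operatorname{supp}\chi$, and set $b=-\chi\nu e$. Then $\|b\|_\infty\le H\delta\le\epsilon$, and
$$m+\langle Pm,b\rangle=\tau\mu+(1-\chi)\nu$$
has $L^2$ norm at most $\delta+2H\sqrt\delta$. □

Fix once and for all $z_0\in C_c^\infty(0,1/4)$ with $\|\dot z_0\|_\infty=1$.

**Lemma 3.8.** *For every $\epsilon\in(0,1)$ there exist:*

- *a relatively open set $G\subset I$ containing $[0,1/2)$ but not $1/2$;*
- *$\bar z\in C^1(I)$, equal to $z_0$ on $[0,1/4]$ and to $0$ outside $G$, with $\|\dot{\bar z}\|_\infty\le1$;*
- *$b\in C(I,X)$, vanishing on $[0,1/4]$, with $\|b\|_\infty\le\epsilon$;*
- *compact intervals $J_n$ converging to the point $1/2$, and functions $m_n\in\mathrm{Lip}_0(I)$,*

*such that*
$$\dot m_n\le0\ \text{ a.e. on a neighborhood of }\overline G,\qquad\dot m_n=0\ \text{ a.e. on }G\setminus J_n,\tag{3.5}$$
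$$-\int\dot m_n\bar z\,dt=(-1)^n,\tag{3.6}$$
$$\varepsilon_n:=\|m_n+\langle Pm_n,b\rangle\|_2\to0.\tag{3.7}$$
*If $S$ extends to a group, one can take $G=[0,1/2)$ and $\bar z\in C^\infty(I)$.*

*Proof.* *General case.* Take disjoint compact intervals $J_n\subset(1/2,1)$, $n\ge1$, converging to $1/2$, with $J_{n+1}$ to the left of $J_n$. Apply Lemma 3.7 successively on $J_n$ to get $m_n,b_n,z_n$. Choose the tolerance $\delta_n\le2^{-n}\epsilon$ so that $\delta_n\|Pm_l\|_\infty\le2^{-n}$ for $l<n$. Put
$$b=\sum_{n\ge1}b_n,\qquad\bar z=z_0+\sum_{n\ge1}(-1)^nz_n,\qquad G=[0,1/2)\cup\bigcup_{n\ge1}\{z_n>0\}.$$
The two series converge in $C(I,X)$ and $C^1(I)$ respectively. Since $\overline G\setminus\operatorname{supp}z_n$ is at positive distance from $J_n$, (3.5) and (3.6) hold. The function $m_n+\langle Pm_n,b\rangle$ vanishes to the right of $J_n$, has $L^2$ norm at most $\delta_n$ on $J_n$, and is bounded by $2^{-n}$ to the left of $J_n$. This gives (3.7).

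*Group case.* We first claim that there are $\mu\in\mathrm{Lip}_0([2/3,1])$ with $\|\mu\|_2$ arbitrarily small and $\min_{[0,2/3]}\|P\mu\|$ arbitrarily large.

Indeed, Definition 3.5 and Chebyshev's inequality give $m\in\mathrm{Lip}_0([3/4,7/8])$, as small in $L^2$ as we wish, and $s_0\in[3/4,7/8]$ with $|m(s_0)|\le1$ and $\|Pm(s_0)\|$ as large as we wish. Let $\mu=m$ on $[s_0,1]$, let $\mu$ be affine on a very short interval ending at $s_0$, and let it vanish before that interval. For $s\le2/3$,
$$\|P\mu(s)-S(s_0-s)^*Pm(s_0)\|\le M_S\|c\|.$$
The operators $S(t)^{-1}$, $t\in I$, are uniformly bounded, so the claim follows.

Now take disjoint compact intervals $J_n\subset(1/4,1/2)$ converging to $1/2$, and nonzero smooth $z_n\ge0$ supported in $J_n$ with $\|z_n\|_{C^n}\le2^{-n}$. Put $\bar z=z_0+\sum(-1)^nz_n$ and $G=[0,1/2)$. Let $\nu_n\in\mathrm{Lip}_0([1/4,2/3])$ have derivative $-z_n/\|z_n\|_2^2$ on $[0,3/5]$ and be affine on $[3/5,2/3]$. Then (3.5) and (3.6) hold for $m_n=\nu_n+\mu_n$, whatever $\mu_n\in\mathrm{Lip}_0([2/3,1])$ we choose.

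We construct $\mu_n$ and $b_n$ inductively. Each $b_n$ will be continuous, will vanish outside $[1/4,2/3]$, and will take values in a finite dimensional subspace of $D(A)$. Let
$$B_n=\sum_{l<n}b_l,\qquad\rho_n=\nu_n+\langle P\nu_n,B_n\rangle.$$
Choose $\delta_n\in(0,1)$ with $\delta_n\|\rho_n\|_\infty\le2^{-n}\epsilon$ and $\delta_n\|\rho_n\|_\infty\|Pm_l\|_\infty\le2^{-n}$ for $l<n$. For $s\le2/3$, integration by parts gives
$$\langle P\mu_n(s),B_n(s)\rangle=\int_s^1\mu_n(t)\langle c,S(t-s)AB_n(s)\rangle\,dt.$$
By the claim, we can thus choose $\mu_n$ such that
$$\|\mu_n\|_2+\|\langle P\mu_n,B_n\rangle\|_\infty\le2^{-n},\qquad\|Pm_n\|>1/\delta_n\ \text{ on }[0,2/3].$$
Let $e_n$ be given by Lemma 2.4(ii) for $Pm_n$ on $[0,2/3]$, and put $b_n=-\rho_ne_n$. With $b=\sum b_n$,
$$m_n+\langle Pm_n,b\rangle=\mu_n+\langle P\mu_n,B_n\rangle+\sum_{l>n}\langle Pm_n,b_l\rangle.$$
Hence $\varepsilon_n\le2^{1-n}$. □

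### 3.3. The counterexample.

**Proposition 3.9.** *If $S$ has an amplifying functional $c$, the conclusions of Theorem 3.2 hold for the generator $A\oplus0$ on $X\times\mathbb R^3$.*

*Proof.* Take the objects of Lemma 3.8, with $\epsilon$ to be fixed below, and put
$$\bar v=\dot{\bar z},\qquad d=\dot z_0/\|\dot z_0\|_2^2,\qquad\varrho(t)=\operatorname{dist}(t,G),\qquad L=1+\|\bar v\|_2^2.$$
By (3.5), there is an increasing sequence $C_n\ge1$ with $\dot m_n\le C_n\varrho$ a.e. on $I$. Let $r_n=1/(nC_n)$. Choose $a\in C^\infty(I)$, positive on $G$ and zero elsewhere, with
$$\int|\dot m_n|\,a\,dt\le r_{n+2}/n\qquad\text{for all }n.\tag{3.8}$$
To obtain $a$, take smooth $\chi_l\ge0$, compactly supported in $G$, whose positivity sets cover $G$. Each support meets only finitely many $J_n$. By (3.5), a small positive multiple of $\chi_l$ therefore satisfies (3.8) with an extra factor $2^{-l}$ on the right, and has $C^l$ norm at most $2^{-l}$. Let $a$ be the sum of these multiples.

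The state is $(x,\xi,\zeta,\eta)$, with initial value $(0,-a(0),0,0)$, and the system is
$$\begin{aligned}\dot x&=Ax+\big(u-\bar v(t)\zeta\big)b(t),&\qquad\dot\xi&=u-\dot a(t),\\ \dot\zeta&=d(t)u,&\dot\eta&=u^2-\varrho(t)\big(\xi+\langle c,x\rangle\big).\end{aligned}\tag{3.9}$$
The constraint and the cost are
$$\varphi=\xi+\langle c,x\rangle\le0,\qquad g_0=\eta-L\zeta^2.$$
Assumption (H) holds. As $\varrho a=0$, the control $\bar u=0$ produces the trajectory $(0,-a,0,0)$, with cost $0$ and contact set $I\setminus G$.

*Proof of (i).* Solving the linearized system, we find
$$\langle\nabla\varphi,\mathcal T(t,s)f_u[s]\rangle=1+\langle c,S(t-s)b(s)\rangle-d(s)\int_s^t\bar v(\tau)\langle c,S(t-\tau)b(\tau)\rangle\,d\tau.$$
So (3.1) holds if $M_S\|c\|(1+\|d\|_\infty)\epsilon\le\varepsilon$, and we fix $\epsilon$ accordingly. Definition 2.1 is satisfied with $\Phi=u+\alpha/\langle\nabla\varphi,f_u[t]\rangle$ and $r=1/4$.

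Since $0\in\operatorname{int}U$, every multiplier satisfies $\langle p,f_u[\cdot]\rangle=0$ a.e. If $\lambda_0=0$, then (2.2) with $\beta=f_u[\cdot]$, together with (3.1), gives $\int t\,\psi(dt)\le0$. As $\psi$ is carried by $[1/2,1]$, it vanishes, which is impossible.

*Proof of (ii).* Let $u$ be an admissible control, and let $\phi(t)\le0$ be the value of $\varphi$ along its trajectory. Put $h=\zeta(1)$ and $D=\int\varrho|\phi|\,dt$. The cost equals
$$\|u\|_2^2+D-Lh^2.$$
Since $\zeta=h$ on $[1/4,1]$ and $b=0$ on $[0,1/4]$, we have $a+\phi=h\bar z+V(u-h\bar v)$. Multiply by $-\dot m_n$ and integrate. By (3.2) and (3.6)–(3.8),
$$\begin{aligned}(-1)^nh&\le\int|\dot m_n|\,a\,dt+\int\dot m_n|\phi|\,dt+\varepsilon_n\|u-h\bar v\|_2\\&\le\frac{r_{n+2}}n+C_nD+\varepsilon_n\|u-h\bar v\|_2.\end{aligned}\tag{3.10}$$
Fix $N$ such that
$$\frac{1+L}n+\varepsilon_n\big(\sqrt{2L}+1\big)<1\qquad\text{for }n\ge N.$$
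Suppose that $|h|\le r_{N+1}$ and that the cost is less than $\frac12\|u\|_2^2$. Then $h\ne0$, $D\le Lh^2$ and $\|u\|_2\le\sqrt{2L}\,|h|$. As $r_n\downarrow0$, there is $n\ge N$ with $(-1)^nh=|h|$ and $r_{n+2}<|h|\le r_n$. For this $n$, (3.10) gives
$$|h|\le\Big(\frac1n+\frac Ln+\varepsilon_n\big(\sqrt{2L}+1\big)\Big)|h|<|h|,$$
a contradiction.

*Proof of (iii) and (iv).* We have $\int_0^td\bar v=1$ for $t\ge1/4$, and $\varrho\bar z=0$. Therefore
$$y_{\bar v}(t)=\Big(0,\ \bar z(t),\ \int_0^td\bar v\,ds,\ 0\Big).$$
This gives (iv) and, by Lemma 3.8, the assertions for groups. The linearized cost vanishes, and the linearized constraint $\bar z$ vanishes on the contact set. Since $\bar v$ is bounded and $0\in\operatorname{int}U$, the direction $\bar v$ is critical.

Neither $f$ nor $\varphi$ depends on $\eta$, so the last component of $p$ equals $\lambda_0$. Using $\langle p,f_u[\cdot]\rangle=0$, we conclude that
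$$\Omega(\Lambda,\bar v,w)=\lambda_0\big(\|\bar v\|_2^2-L\big)=-\lambda_0.\qquad\square$$

*Proof of Theorem 3.2.* It remains to find the three scalar variables inside $X$. As $S$ is not analytic, $X$ is infinite dimensional. Choose independent $e_1,e_2,e_3\in D(A)$. Since $D(A^*)$ separates the points of $X$, it contains functionals $e_1^*,e_2^*,e_3^*$ biorthogonal to them. Let $\Pi=\sum\langle e_i^*,\cdot\rangle e_i$.

The operator $B=A\Pi+\Pi A-\Pi A\Pi$ extends to a bounded operator on $X$, and
$$A-B=(\mathrm{Id}-\Pi)A(\mathrm{Id}-\Pi)=A_1\oplus0\qquad\text{on }X=\ker\Pi\oplus\Pi X,$$
where $A_1$ generates a semigroup on $\ker\Pi$. Bounded perturbations preserve both analyticity and the group property [14, Chapter 3]. So this semigroup is not analytic, and it extends to a group if $S$ does.

Apply Lemma 3.6 and Proposition 3.9 to $A_1$, and write $(A-B)x+f=Ax+(f-Bx)$. This changes neither the mild solutions nor $\mathcal T$, $f_u$, $f''$ and the multipliers. □

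### 3.4. Removing the tangency condition.

In this subsection the hypotheses of Theorem 3.3 are in force. Fix $t_0\in(0,1)$ such that all $\mathcal M_j$ lie in $(t_0,1]$. For $\sigma\ge1$, write $\|\beta\|_{(\sigma)}=\|e^{-\sigma t}\beta\|_2$.

**Lemma 3.10.** *For $\beta\in L^2(I,X)$, the function $z_j=\langle c_j,S*\beta\rangle$ belongs to $H^1(t_0,1)$, and*
$$\big\|1_{(t_0,1)}\big(\dot z_j-\langle c_j,\beta\rangle\big)\big\|_{(\sigma)}\le\epsilon(\sigma)\|\beta\|_{(\sigma)},$$
*where $\epsilon(\sigma)$ is independent of $\beta$ and tends to $0$ as $\sigma\to\infty$.*

*Proof.* Put $y=S*\beta$. By the Cauchy–Schwarz inequality,
$$e^{-\sigma t}\|y(t)\|\le M_S\,\sigma^{-1/2}\|\beta\|_{(\sigma)}.\tag{3.11}$$
In case (c), $\dot z_j-\langle c_j,\beta\rangle=\langle A^*c_j,y\rangle$. In case (b), differentiating $z_j=2\langle S(-t)\bar x,S(-t)y\rangle$ gives $\dot z_j-\langle c_j,\beta\rangle=2\langle f[t],y\rangle$. In both cases (3.11) suffices.

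In case (a), the closed graph theorem and causality give $\int_0^t\|Ay\|^2\le C^2\int_0^t\|\beta\|^2$ for all $t\in I$. The weight $e^{-2\sigma s}$ is a positive superposition of the functions $1_{[0,t]}(s)$. Hence $\|Ay\|_{(\sigma)}\le C\|\beta\|_{(\sigma)}$, with the same $C$ for all $\sigma$.

Moreover $\bar x=S(\cdot)x_0+S*f[\cdot]$ is $H^1$ on $(t_0,1)$, and hence so is $c_j$. By reflexivity, $D(A^*)$ is dense in $X^*$. Given $\delta>0$, choose a step function $\tilde c$ with values in $D(A^*)$ and $\|c_j-\tilde c\|_\infty\le\delta$. On $(t_0,1)$,
$$\dot z_j-\langle c_j,\beta\rangle=\langle\dot c_j+A^*\tilde c,y\rangle+\langle c_j-\tilde c,Ay\rangle.$$
The weighted norm of the right-hand side is at most $(C_\delta\sigma^{-1/2}+C\delta)\|\beta\|_{(\sigma)}$. □

**Lemma 3.11.** *For every critical $v$ there are $\alpha_n\to0$ in $L^2(I,\mathbb R^q)$ such that $v_n=v+E\alpha_n$ satisfies (T) and $\langle\nabla g_i,y_{v_n}(1)\rangle=\langle\nabla g_i,y_v(1)\rangle$ for $i=0,\dots,k$.*

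*Proof.* By compactness of $\mathcal M_j$, we may shrink $O_j$ to a finite union of relatively open intervals of $(t_0,1]$. For $t\in O_j$, let $\tau_j(t)$ be the left end of its component. Choose $\chi_j\in C^1(I)$, compactly supported in $O_j$ and equal to $1$ near $\mathcal M_j$.

For $\alpha\in L^2(I,\mathbb R^q)$, put $z_j^\alpha=\langle c_j,y_{E\alpha}\rangle$ and
$$(\mathcal L\alpha)_j=\begin{cases}\dot z_j^\alpha+\dot\chi_j\,z_j^\alpha(\tau_j(\cdot))&\text{on }O_j,\\ \alpha_j&\text{on }I\setminus O_j.\end{cases}$$
As in (3.11), $e^{-\sigma t}\|y_{E\alpha}(t)\|\le C\sigma^{-1/2}\|\alpha\|_{(\sigma)}$. Also $y_{E\alpha}=S*\beta$ with $\beta=f_x[\cdot]y_{E\alpha}+f_u[\cdot]E\alpha$. By (2.1) and Lemma 3.10,
$$\|\mathcal L\alpha-\alpha\|_{(\sigma)}\le C\big(\epsilon(\sigma)+\sigma^{-1/2}\big)\|\alpha\|_{(\sigma)}.$$
Taking $\sigma$ large, we see that $\mathcal L$ is invertible on $L^2(I,\mathbb R^q)$.

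Define a bounded operator $Q:H^1(t_0,1)^q\to L^2(I,\mathbb R^q)$ by $Q\theta=\mathcal L^{-1}\big(\frac d{dt}(\chi_j\theta_j)\big)_j$. For $\alpha=Q\theta$, integration from $\tau_j(t)$ gives
$$z_j^\alpha=\chi_j\theta_j+(1-\chi_j)\,z_j^\alpha(\tau_j(\cdot))\qquad\text{on }O_j.$$
In particular, $z_j^{Q\theta}=\theta_j$ near $\mathcal M_j$.

Let $z_j=\langle c_j,y_v\rangle$, which lies in $H^1(t_0,1)$ by Lemma 3.10, and let $\theta=(z_j^+)_j$. Let $\mathcal N\subset H^1(t_0,1)^q$ be the subspace of functions whose $j$-th component vanishes near $\mathcal M_j$, for every $j$. Since $z_j\le0$ on $\mathcal M_j$, the functions $((z_j-1/n)^+)_j$ belong to $\mathcal N$. They converge to $\theta$ in $H^1$.

Consider the bounded linear map $\Gamma\vartheta=(\langle\nabla g_i,y_{EQ\vartheta}(1)\rangle)_{i=0}^k$. The space $\Gamma\mathcal N$ is finite dimensional. So it contains $\Gamma\theta$, and $\Gamma$ has a continuous right inverse $\Gamma\mathcal N\to\mathcal N$. Correcting the above approximations with this inverse, we get $\theta^n\in\mathcal N$ with $\theta^n\to\theta$ and $\Gamma\theta^n=\Gamma\theta$.

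Set $\alpha_n=Q(\theta^n-\theta)$. The end point functionals are unchanged, and near $\mathcal M_j$ we have $\langle c_j,y_{v_n}\rangle=z_j-z_j^+\le0$. □

*Proof of Theorem 3.3.* For a critical $v$, let $I(v)$ consist of $0$ and the active indices $i\ge1$ with $\langle\nabla g_i,y_v(1)\rangle=0$. For $\beta\in\mathcal G(v)$, let $\Xi(v,\beta)\in\mathbb R^{I(v)}\times\prod_jC(\mathcal M_j)$ have the components
$$\langle\nabla g_i,Y\beta(1)\rangle+\tfrac12g_i''\,y_v(1)^2,\qquad\langle c_j,Y\beta\rangle+\tfrac12\varphi_j''(\bar x)\,y_v^2.$$
Factors with $\mathcal M_j=\emptyset$ are omitted. We claim that
$$\text{for no }\beta\in\mathcal G(v)\text{ are all components of }\Xi(v,\beta)\text{ strictly negative.}\tag{3.12}$$

*Step 1: $v$ satisfies (T).* We argue as in [7, Proposition 3.6]. Suppose that $\beta$ violates (3.12), and take $x_h$ from Lemma 2.3. Uniformly on $I$,
$$\varphi_j(x_h)=\varphi_j(\bar x)+h\langle c_j,y_v\rangle+h^2\big(\langle c_j,Y\beta\rangle+\tfrac12\varphi_j''(\bar x)y_v^2\big)+o(h^2).$$
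On a small open neighborhood of $\mathcal M_j$, the first two terms are nonpositive and the coefficient of $h^2$ is bounded above by a negative constant. Outside it, $\varphi_j(\bar x)$ is bounded above by a negative constant. So $x_h$ satisfies the state constraints for small $h$. The same expansion of $g_i(x_h(1))$ shows that $x_h$ satisfies the end point constraints and has smaller cost than $\bar x$, a contradiction.

*Step 2: general $v$.* Let $\alpha_n,v_n$ be as in Lemma 3.11. We check that $v_n$ satisfies Definition 2.2(b). Fix $t$ and $h\le h_0$, and put $\rho=\|v(t)\|+|\alpha_n(t)|$. Choose $u\in U$ with
$$\|u-\bar u(t)-hv(t)\|\le2\min\{\kappa(t)h^2,\ h\|v(t)\|\}.\tag{3.13}$$
Then $\|u-\bar u(t)\|\le3h\|v(t)\|$. If $h\rho\le r/3$, the point $\Phi(t,u,h\alpha_n(t))$ lies in $U$, within $Ch^2\rho^2$ of $u+hE(t)\alpha_n(t)$. Otherwise $h\|v_n(t)\|\le Ch\rho\le3Ch^2\rho^2/r$. In both cases
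$$\operatorname{dist}(\bar u(t)+hv_n(t),U)\le(2\kappa(t)+C'\rho^2)h^2,$$
and the coefficient is integrable in $t$.

For $w\in\mathcal W(v)$, expanding $\Phi(t,\bar u+hv+h^2w+o(h^2),h\alpha_n)$ shows that
$$w^n=w+\Phi_{u\alpha}(v,\alpha_n)+\tfrac12\Phi_{\alpha\alpha}(\alpha_n,\alpha_n)\in\mathcal W(v_n),$$
the derivatives being taken at $(t,\bar u(t),0)$. Moreover $\|w^n-w\|_1\to0$. Thus $v_n$ is critical, and $I(v_n)=I(v)$.

Given $\beta\in\mathcal G(v)$, replace $v,w_l$ in (2.3) by $v_n,w_l^n$. This gives $\beta_n\in\mathcal G(v_n)$ with $\beta_n\to\beta$ in $L^1$, so $\Xi(v_n,\beta_n)\to\Xi(v,\beta)$ in norm. Strict negativity is an open condition, and (3.12) follows from Step 1.

*Step 3: separation.* The convex set $\Xi(v,\mathcal G(v))$ misses the open cone of strictly negative elements. Hence there is a nonzero, nonnegative $\Lambda=(\lambda,\psi)$ with $\langle\Lambda,\Xi(v,\beta)\rangle\ge0$ for all $\beta\in\mathcal G(v)$. Put $\lambda_i=0$ for $i\notin I(v)$. By (2.2),
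$$\Omega(\Lambda,v,w)+\gamma\int_0^1\langle p(t),f(t,\bar x(t),u(t))-f[t]\rangle\,dt\ge0$$
for all $w\in\mathcal W(v)$, $\gamma\ge0$ and controls $u$. Taking $\gamma=0$ gives the inequality in (SO). Letting $\gamma\to\infty$ shows that the integral is nonnegative. To get the minimum principle, let $u$ equal a fixed element of a countable dense subset of $U$ on an arbitrary measurable set, and $\bar u$ elsewhere. □

## 4. Applications to control problems involving PDEs

**Example 4.1** (*Heat equation*). Let $\mathcal D$ be a smooth bounded domain and $X=L^2(\mathcal D)$. Consider the Dirichlet problem of [7, Example 4.2],
$$\partial_tx-\Delta x=F(t,\mathbf x)+\big(b(\mathbf x)\cdot u(t)\big)x,\qquad\|x(t)\|_X^2\le1,$$
with $b\in L^\infty(\mathcal D,\mathbb R^m)$ and with $C^2$ cost and end point constraints. Assume $F\in L^\infty(I,X)$ and $\|x_0\|<1$, so that (H) holds.

Suppose that a locally optimal control stays uniformly inside $U$ near the contact set, and that $\int_{\mathcal D}b\,\bar x(t)^2d\mathbf x\ne0$ on that set. Then the constraint is of first order, and Theorem 3.3(a) gives (SO) in every critical direction. The same theorem applies to first order constraints $\int_{\mathcal D}c_jx(t)\,d\mathbf x\le d_j$, inactive at $t=0$, with weights $c_j$ merely in $L^2(\mathcal D)$.

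**Example 4.2** (*Conservative equations*). An unbounded skew-adjoint operator generates a group which is not analytic. Theorem 3.2 therefore applies, with one boundary arc and a $C^\infty$ direction, to the Schrödinger and translation groups on $L^2$ and to the wave group on $H_0^1\times L^2$. In the first two cases, (3.9) is the PDE with a distributed source, coupled to three scalar equations. For the wave group, the source may act on both components of the first order system.

The constraint matters here. In the Sine-Gordon problem of [7, Example 4.1], the constraint is the energy bound $\|x\|_X^2\le R$, and $f_uv=(0,v)$. Assume that $\|x_0\|_X^2<R$, that the second component of $\bar x(t)$ is nonzero on the contact set, and that $\bar u$ stays uniformly inside $U$ near that set. Then Theorem 3.3(b) removes (T). For the wave group, (T) can thus be dropped for first order energy constraints, but not for all first order half-space constraints.

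## 5. The case of a constraint at one point

Let $S$ be the heat semigroup on $X=C_0(\mathbb R^d)$, which is analytic, and let $\langle c,x\rangle=x(0)$. The constraint in Proposition 3.9 then reads $x(t,0)+\xi(t)\le0$.

**Theorem 5.1.** *The functional $c$ is amplifying. Consequently the conclusions (i)–(iv) of Theorem 3.2 hold for $\Delta\oplus0$ on $C_0(\mathbb R^d)\times\mathbb R^3$, and (T) is not redundant for this generator of an analytic semigroup.*

*Proof.* Let $K_t$ be the heat kernel. Then $Pm(s)=-\int_s^1\dot m(t)K_{t-s}\,dt$ belongs to $L^1(\mathbb R^d)$, depends continuously on $s$, and has integral $m(s)$ over $\mathbb R^d$. In particular $\|Pm(s)\|\ge|m(s)|$.

Let $J=[t_1,t_1+\ell]$ and $\nu_\omega(t)=1_J(t)\sin\omega(t-t_1)$, for $\omega\in(2\pi/\ell)\mathbb N$. For $\rho>0$, the map $t\mapsto K_t$ is $C^1$ from $[0,1]$ to $L^1(\{|\mathbf x|>\rho\})$ and vanishes at $t=0$. Hence, in this space,
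$$P\nu_\omega(s)=\int_s^1\nu_\omega(t)\,\partial_tK_{t-s}\,dt\to0\qquad\text{as }\omega\to\infty,$$
uniformly in $s$, by the Riemann–Lebesgue lemma.

Let $m\in\mathrm{Lip}_0(J)$ and $\epsilon>0$. The family $\{Pm(s):s\in I\}$ is compact in $L^1$, so for some $\rho>0$ all its members have norm at most $\epsilon$ in $L^1(\{|\mathbf x|\le\rho\})$. Estimating separately inside and outside this ball, we get for all large $\omega$
$$\|P(m+\nu_\omega)(s)\|\ge\|Pm(s)\|+|\nu_\omega(s)|-4\epsilon,\qquad s\in I.$$
By induction, for each $N$ there are $\omega_1<\dots<\omega_N$ such that $m=\sum_l\nu_{\omega_l}$ satisfies, on $J$,
$$\|Pm(s)\|\ge\sum_l\nu_{\omega_l}(s)^2-1=\frac N2-1-\frac12\sum_l\cos2\omega_l(s-t_1).$$
By orthogonality and Chebyshev's inequality, the right-hand side is at least $N/4-1$ outside a subset of $J$ of measure at most $4/N$. Also $\|m\|_2\le\sqrt N$. So $8m/N$ satisfies (3.3) for large $N$, and Proposition 3.9 gives the rest. □

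**Remark 5.2.** For $d=1$, the same functional is continuous on the Hilbert space $H^1(\mathbb R)$, where the heat semigroup is also analytic. There (T) is redundant by Theorem 3.1. The answer thus depends on the space in which the forcing term takes its values, even when the differential operator and the constraint are fixed.

## Appendix

*Proof of Lemma 2.3.* We use the following consequence of the Filippov and relaxation theorems of [6]; compare the proof of [7, Lemma 2.9]. Under (H), let $F\in L^1(I,X)$, and let $\tilde x=S(\cdot)x_0+S*F$ satisfy $\|\tilde x\|_\infty\le R$. Then the uniform distance from $\tilde x$ to the set of solutions of (1.1) is at most
$$C_R\int_0^1\operatorname{dist}\big(F(t),\overline{\mathrm{co}}\,f(t,\tilde x(t),U)\big)\,dt.$$
We apply this to $\tilde x_h=\bar x+hy_v+h^2Y\beta$, for which
$$F_h=f[\cdot]+h\big(f_x[\cdot]y_v+f_u[\cdot]v\big)+h^2\big(f_x[\cdot]Y\beta+\beta\big).$$
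Let $D_h(t)$ be the corresponding integrand. It suffices to prove $\int D_h=o(h^2)$.

Write $\beta$ as in (2.3). For a.e. $t$ there are points $u_{l,h}=\bar u(t)+hv(t)+h^2w_l(t)+o(h^2)$ in $U$. For small $h$,
$$\Big(1-h^2\sum_l\gamma_l\Big)\sum_l\mu_lf(t,\tilde x_h(t),u_{l,h})+h^2\sum_l\gamma_lf(t,\tilde x_h(t),u_l(t))$$
is a convex combination of points of $f(t,\tilde x_h(t),U)$. By Taylor's formula it equals $F_h(t)+o(h^2)$. Thus $D_h(t)/h^2\to0$ a.e.

Next, take $u\in U$ as in (3.13). The segment $[\bar u(t),u]$ lies in a fixed bounded set, so (H) yields
$$D_h(t)\le\|f(t,\tilde x_h(t),u)-F_h(t)\|\le Ch^2\big(1+\kappa(t)+\|v(t)\|^2+\|\beta(t)\|\big).$$
Dominated convergence completes the proof. □

*Proof of Lemma 2.4.* (i) If $\|F_1(s)\|>\delta^{-2}$, the set of $\tau$ with $\|F_0(s)+\tau F_1(s)\|\le\delta^{-1}$ has diameter at most $2\delta$. Hence the set of pairs $(s,\tau)\in J\times[0,1]$ satisfying this inequality has measure at most $3\delta$. Fubini's theorem gives the required $\tau$.

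(ii) As $D(A)$ is dense, for each $s_0\in J$ there is $x\in D(A)$ with $\|x\|\le\delta$ and $\langle F_0(s),x\rangle>1$ for $s$ near $s_0$. A finite partition of unity gives a continuous $\tilde e$, with values in a finite dimensional subspace of $D(A)$, such that $\|\tilde e\|\le\delta$ and $\langle F_0,\tilde e\rangle>1$. Take $e=\tilde e/\langle F_0,\tilde e\rangle$. □
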